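# A Short Proof of Threshold Optimality for Two-Class Parallel-Server Channels with No Waiting Buffer and a Common Service Rate

Claude

*Autonomous unpublished manuscript*

**Abstract** *We consider discounted admission control for a parallel-server channel with no waiting buffer, two Poisson classes of customers and a common exponential service rate. Dai and Feng proved that if the payment rate satisfies certain concavity and submodularity conditions, then so does the optimal value function. Each class is then admitted up to a threshold, which falls by zero or one when a customer of the other class is added. We give a short, self-contained proof of this theorem. Once idle servers are counted as a third class, the conditions say that two copies of the channel are worth most when they share their customers evenly. Admissions preserve this property because an extra customer can be given to the less loaded copy, and departures preserve it one server at a time. No cases on thresholds or boundaries are needed. A two-server example shows that the common service rate cannot be dropped.*

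**Keywords** *Dynamic programming; Markov decision process; Admission control; Loss system; State-dependent threshold policy; Discrete midpoint convexity*

## 1. Introduction

Channels with parallel servers and no waiting room are basic models of communication and service systems. When two classes share such a channel, one expects the optimal admission rule to be given by thresholds. For results of this kind with rewards collected on admission, see Altman et al. [1] and Örmeci et al. [12]. Dai and Feng [3] allowed a nonlinear payment rate and assumed a common service rate. Their main result, Theorem 3.1 of [3], gives the structure of the value function and bounds the slope of the thresholds.

The usual approach is to uniformize the process as in Lippman [9] and to show that each event operator preserves a class of functions, see Koole [8]. In [3], the admission operator takes some fifty cases, according to the position of the state relative to the thresholds and to the boundary of the state space. The departure operator takes three further calculations.

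The function class is also known in other forms. Its members are the negatives of multimodular functions (Hajek [6]) and, in symmetric coordinates, the hives of Knutson and Tao [7], see Danilov and Koshevoy [4]. After a change of variables they are the discrete midpoint concave, or L♮-concave, functions of Fujishige and Murota [5], see also Moriguchi et al. [10, Theorem 2.8]. The shortest route that we know through existing results is to identify the class in this way, to handle admissions by the projection theorem in Murota [11, Theorem 7.11], and to calculate the effect of departures separately. Zipkin [14] and Zhuang and Li [13] use these notions of convexity for other dynamic programs.

In this paper we prove the full theorem without that theory and without the cases. Firstly, we count idle servers as class 0, which turns the conditions of [3] into one inequality and then into a statement about evenly loaded pairs of states. This equivalence is the planar case of the known midpoint characterization, and we prove it directly. Secondly, we treat admissions by one rule, which does not mention thresholds and is automatically feasible at the boundary. It adapts the familiar midpoint argument for partial maximization. Thirdly, we treat departures by numbering the servers, a standard coupling device which here removes the calculation. Our contribution is the resulting proof. Its only external tools are the contraction principle and Dynkin's formula.

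Section 2 gives the model. Section 3 states the lemmas and derives the theorem, and Section 4 contains two small examples. The deferred proofs are in Section 5, and Section 6 concludes.

## 2. Model Formulation

The channel has $n\ge1$ identical servers and no buffer. Customers of class $i\in\{1,2\}$ arrive in independent Poisson streams with rates $\lambda_i$, and service times are independent and exponential with rate $\mu$. An arriving class $i$ customer either takes an idle server or is rejected at cost $l_i$. The system in [3] has two such channels, and the theorem concerns each of them separately, with its arrival rates fixed.

We give a server *status* $0$ if it is idle and status $i$ if it serves class $i$. Let $x_a$ be the number of servers with status $a$, and put

$$S_r=\{(x_0,x_1,x_2)\in\mathbb Z_+^3:\ x_0+x_1+x_2=r\}.$$

The state space is $S=S_n$. It is the discrete triangle of [3], with the redundant coordinate $x_0=n-x_1-x_2$ added. Let $e_0,e_1,e_2$ be the unit vectors and $u_i=e_i-e_0$. An admission of class $i$ adds $u_i$ to the state, and a departure subtracts it.

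A policy $\pi$ chooses at each time, on the basis of the past, a decision $\varepsilon=(\varepsilon_1,\varepsilon_2)\in\{0,1\}^2$. Here $\varepsilon_i=1$ means that a class $i$ arrival is accepted, which requires an idle server. Let $X(t)$ be the state and $N_i(t)$ the number of class $i$ rejections up to time $t$. Given a payment rate $h:S\to\mathbb R$, a fixed cost rate $C$ and a discount rate $\alpha>0$, define

$$v^\pi(x)=E_x^\pi\Big[\int_0^\infty e^{-\alpha t}\big(h(X(t))-C\big)\,dt-\sum_{i=1}^2 l_i\int_0^\infty e^{-\alpha t}\,dN_i(t)\Big],\qquad v^*=\sup_\pi v^\pi .$$

We choose the unit of time so that $\alpha+\lambda_1+\lambda_2+n\mu=1$. This multiplies $h$ by a positive constant, which does not affect the conditions imposed below.

## 3. The Optimality Equation and the Structure of the Optimal Policy

For $v:S\to\mathbb R$, define the admission and departure operators

$$T_iv(x)=\max\{v(x+\varepsilon_i u_i)-(1-\varepsilon_i)l_i:\ \varepsilon_i\in\{0,1\},\ x+\varepsilon_i u_i\in S\},$$

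$$Dv(x)=x_0v(x)+x_1v(x-u_1)+x_2v(x-u_2),$$

where terms with coefficient zero are omitted. Put

$$Tv=h-C+\lambda_1T_1v+\lambda_2T_2v+\mu Dv. \tag{1}$$

**Lemma 3.1** *The function $v^*$ is the unique solution of $v=Tv$, and $T^m0\to v^*$ as $m\to\infty$. A stationary policy that attains the maxima in $T_1v^*$ and $T_2v^*$ is optimal.*

This is standard, and a proof is included in Section 5.1. Next, write $\Delta_iv(x)=v(x+u_i)-v(x)$ when $x_0\ge1$. Let $A$ be the set of functions $v:S\to\mathbb R$ such that, for $\{i,j\}=\{1,2\}$ and every $x\in S$ with $x_0\ge2$,

$$\Delta_iv(x+u_i)\le\Delta_iv(x), \tag{2}$$

$$\Delta_iv(x+u_j)\le\Delta_iv(x), \tag{3}$$

$$\Delta_iv(x+u_i)\le\Delta_iv(x+u_j). \tag{4}$$

These are conditions (10)–(12) of [3], imposed wherever all the states involved lie in $S$. The set $A$ is a closed convex cone containing the constants.

Call a pair of integer vectors $(p,q)$ *balanced* if $|p_a-q_a|\le1$ for $a=0,1,2$. For a given $z\in S_{n-2}$, write $v[ab]$ for $v(z+e_a+e_b)$. This is the value when two servers have statuses $a,b$ and the others are described by $z$.

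**Lemma 3.2** *For $v:S\to\mathbb R$, the following are equivalent.*

(i) *$v\in A$.*

(ii) *For all $z\in S_{n-2}$ and all $a,b,c\in\{0,1,2\}$,*

$$v[aa]+v[bc]\le v[ac]+v[ba]. \tag{5}$$

(iii) *For all $x,y,p,q\in S$ such that $x+y=p+q$ and $(p,q)$ is balanced,*

$$v(x)+v(y)\le v(p)+v(q). \tag{6}$$

The proof is in Section 5.2. We will use (6) for admissions and (5) for departures.

For $\{i,j\}=\{1,2\}$ and $0\le k\le n$, define the acceptance set and the threshold of $v$ by

$$K_i=\{x\in S:\ x_0\ge1,\ \Delta_iv(x)+l_i>0\},\qquad \theta_i(k)=\max\{x_i:\ x\in K_i,\ x_j=k\},$$

with $\max\emptyset=-1$.

**Lemma 3.3** *If $v\in A$, then $K_i=\{x\in S:x_i\le\theta_i(x_j)\}$, and $\theta_i(k)-1\le\theta_i(k+1)\le\theta_i(k)$ for $0\le k<n$.*

**Proof.** For $x_0\ge2$, conditions (2), (3) and (4) give, respectively,

$$x+u_i\in K_i\Rightarrow x\in K_i,\qquad x+u_j\in K_i\Rightarrow x\in K_i,\qquad x+u_i\in K_i\Rightarrow x+u_j\in K_i .$$

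The first implication gives the description of $K_i$. The second gives $\theta_i(k+1)\le\theta_i(k)$ if $\theta_i(k+1)\ge0$. The third gives $\theta_i(k+1)\ge\theta_i(k)-1$ if $\theta_i(k)\ge1$. Otherwise these bounds hold because thresholds are at least $-1$. □

**Lemma 3.4** *If $v\in A$, then $T_1v$, $T_2v$ and $Dv$ belong to $A$.*

The proof is in Section 5.3. The main result now follows.

**Theorem 3.1** (Dai and Feng [3]) *In the model of Section 2, suppose that $h\in A$. Then the optimal value function $v^*$ is the unique solution of $v=Tv$, and $v^*\in A$. For $\{i,j\}=\{1,2\}$, its thresholds $\theta_i^*$ have the following properties.*

1. *It is optimal to accept a class $i$ customer in state $x$ if $x_i\le\theta_i^*(x_j)$, and to reject the customer otherwise.*
2. *For $0\le k<n$, we have $\theta_i^*(k)-1\le\theta_i^*(k+1)\le\theta_i^*(k)$.*

**Proof.** By (1) and Lemma 3.4, $T$ maps the cone $A$ into itself. Since $0\in A$ and $A$ is closed, Lemma 3.1 gives $v^*=\lim_m T^m0\in A$, as well as uniqueness. Accepting class $i$ exactly on the acceptance set of $v^*$ attains the maximum in $T_iv^*$, so this policy is optimal. Lemma 3.3 gives properties 1 and 2. □

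## 4. Numerical Examples

The examples can be checked by hand and are not used in the proofs.

**Example 4.1** This example shows the rule behind the admission step. Take $n=3$, $x=(1,0,2)$ and $y=(2,1,0)$. The balanced pair with the same sum is $p=(2,0,1)$, $q=(1,1,1)$. A class 1 customer is offered in each state. The pair $(p,q)$ accepts as many customers as $(x,y)$ does, filling $p$ first.

| Accepted at | $(x,y)$ becomes | $(p,q)$ becomes |
|---|---|---|
| neither | $(1,0,2),\ (2,1,0)$ | $(2,0,1),\ (1,1,1)$ |
| $x$ only | $(0,1,2),\ (2,1,0)$ | $(1,1,1),\ (1,1,1)$ |
| $y$ only | $(1,0,2),\ (1,2,0)$ | $(1,1,1),\ (1,1,1)$ |
| both | $(0,1,2),\ (1,2,0)$ | $(1,1,1),\ (0,2,1)$ |

In every row the last pair is balanced and has the same sum as the middle pair, so (6) applies.

**Example 4.2** Section 6 of [3] conjectures that the results extend to class-dependent service rates $\mu_1,\mu_2$. The theorem does not extend as stated. Dropping the normalization of time, take $n=2$, $\alpha=C=1$, $\mu_1=2$, $\mu_2=1$, $1/5<l_1<1/4$ and $h(x)=\min(x_0,1)$. Then $h\in A$, and the net payment rate is $-1$ in a full channel and $0$ otherwise.

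If $\lambda_1=\lambda_2=0$, then $v^*=0$ at states that are not full, while

$$v^*(0,2,0)=-\frac1{\alpha+2\mu_1}=-\frac15,\qquad v^*(0,1,1)=-\frac1{\alpha+\mu_1+\mu_2}=-\frac14 .$$

Hence $\Delta_1v^*$ equals $0$ at $(2,0,0)$, $-1/5$ at $(1,1,0)$ and $-1/4$ at $(1,0,1)$. Thus (4) fails, and $\theta_1^*(0)=1$ while $\theta_1^*(1)=-1$. The inequalities behind these conclusions are strict. Moreover, $v^*$ is the fixed point of a contraction that depends continuously on the arrival rates. Both failures therefore persist for small positive $\lambda_1,\lambda_2$.

## 5. Justifications of the Lemmas

### 5.1 Proof of Lemma 3.1

In the maximum norm, $T_i$ has Lipschitz constant $1$ and $D$ has Lipschitz constant $n$. So $T$ is a contraction with modulus $\lambda_1+\lambda_2+n\mu=1-\alpha$. It has a unique fixed point $v$, and $T^m0\to v$.

Under a feasible decision $\varepsilon$, the expected reward rate and the generator are

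$$r^\varepsilon=h-C-\sum_i\lambda_i(1-\varepsilon_i)l_i,\qquad L^\varepsilon v(x)=\sum_i\lambda_i\big(v(x+\varepsilon_iu_i)-v(x)\big)+\mu\big(Dv(x)-nv(x)\big).$$

By (1), $r^\varepsilon+L^\varepsilon v-\alpha v\le Tv-v=0$, with equality when $\varepsilon$ attains both maxima. For any policy $\pi$, Dynkin's formula for $e^{-\alpha t}v(X(t))$ gives

$$v^\pi(x)-v(x)=E_x^\pi\int_0^\infty e^{-\alpha t}\big(r^{\varepsilon(t)}+L^{\varepsilon(t)}v-\alpha v\big)(X(t))\,dt\le0 .$$

Equality holds for a policy that always attains the maxima. Hence $v=v^*$, and such a policy is optimal. □

### 5.2 Proof of Lemma 3.2

We first record one fact.

(∗) *If $p,q\in S$ are balanced, then $p-q$ is $0$ or of the form $e_a-e_b$, and the sum $p+q$ determines the pair up to order.*

Indeed, the three entries of $p-q$ lie in $\{-1,0,1\}$ and add up to zero. The nonzero entries occur exactly where $p+q$ is odd, so $p+q$ determines $p-q$ up to sign.

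**(i) ⇔ (ii).** Put $x=z+2e_0$. Then (2), (3) and (4) are the instances $(a,b,c)=(i,0,0)$, $(0,i,j)$ and $(i,0,j)$ of (5). So (ii) implies (i).

Conversely, (5) is symmetric in $b$ and $c$, so (i) gives all its instances with $a,b,c$ distinct. Those with $a\in\{b,c\}$ are identities. An instance $(a,b,b)$ with $a\ne b$ is the sum of the instances $(a,b,d)$ and $(b,a,d)$, where $d$ is the third status.

**(iii) ⇒ (ii).** The two states on the right of (5) are balanced and have the same sum as the two on the left.

**(ii) ⇒ (iii).** Suppose that $(x,y)$ is not balanced. The three entries of $x-y$ add up to zero. So, after interchanging $x$ and $y$ if necessary, exactly one entry $x_a-y_a$ is positive. This entry has the largest modulus and is therefore at least $2$. Choose $b$ with $x_b<y_b$, and put

$$g(s)=v(s+e_a)-v(s+e_b),\qquad s\in S_{n-1}.$$

Inequality (5) reads $g(z+e_a)\le g(z+e_c)$. In words, $g$ does not increase when one unit is moved into coordinate $a$. Now $x-e_a\le y-e_b$ in both coordinates other than $a$, so $x-e_a$ is obtained from $y-e_b$ by such moves. Hence $g(x-e_a)\le g(y-e_b)$, that is,

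$$v(x)+v(y)\le v(x-e_a+e_b)+v(y+e_a-e_b).$$

The new pair has the same sum. Its $\ell_1$-distance is smaller, since the gap in coordinate $a$ falls by two and the gap in coordinate $b$ does not grow. Repeating the step, we reach a balanced pair. By (∗) it is $(p,q)$ up to order, which proves (6). □

### 5.3 Proof of Lemma 3.4

**Step One.** We verify (6) for $T_iv$. Let $x+y=p+q$ with $(p,q)$ balanced. By (∗), the numbers $p_i-q_i$ and $p_0-q_0$ are neither both positive nor both negative. So we may order the pair so that $p_i\le q_i$ and $p_0\ge q_0$. Then each of the pairs

$$(p,q),\qquad(p+u_i,\,q),\qquad(p+u_i,\,q+u_i) \tag{7}$$

is balanced.

Suppose that the maximizing decisions in $T_iv(x)$ and $T_iv(y)$ accept $m\in\{0,1,2\}$ customers in total and lead to states $x',y'\in S$. Let $(p',q')$ be the pair in (7) that accepts $m$ customers, so that $p'+q'=x'+y'$. Two integers that differ by at most one and have a nonnegative sum are both nonnegative. Hence $p',q'\in S$, and these decisions at $p$ and $q$ are feasible. By (6) for $v$,

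$$
\begin{aligned}
T_iv(x)+T_iv(y)&=v(x')+v(y')-(2-m)l_i\\
&\le v(p')+v(q')-(2-m)l_i\ \le\ T_iv(p)+T_iv(q).
\end{aligned}
$$

**Step Two.** We verify (5) for $Dv$. However the servers are numbered,

$$Dv(x)=\sum_{k=1}^n v(x\text{ with server }k\text{ made idle}).$$

In the four states of (5), let servers 1 and 2 have the statuses shown in brackets, in the order shown. Let each other server have the same status in all four states. We compare the two sides for each $k$.

- For $k=1$, both sides equal $v[0a]+v[0c]$.
- For $k=2$, both sides equal $v[a0]+v[b0]$.
- For $k\ge3$, only $z$ is affected, so the required inequality is an instance of (5) for $v$.

Summing over $k$ proves (5) for $Dv$. By Lemma 3.2, $T_iv$ and $Dv$ belong to $A$. □

**Remark 5.1** Step Two is a term-by-term form of identities (24)–(26) in [3]. The operator $D$ is also, up to a factor, a restriction followed by the degree elevation of triangular Bézier nets. Inequalities of type (5) appear in that setting in Chang and Davis [2].

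## 6. Concluding Remarks and Future Research

The proof shows where the two main restrictions of the model enter. The common service rate lets each server contribute the same term to $D$ whatever its class, and Example 4.2 shows that it cannot simply be omitted. The restriction to two classes gives three statuses, which is used in (∗) and in the sign pattern of $x-y$. With four statuses, the vector $(1,1,1,1)$ already splits in three ways into a balanced pair of two-server states. The question raised in [3] of finding a preserved function class for more customer classes is therefore not settled by this argument.
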